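# Random Subsets of Arbitrary Lossy Source Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordentlich and Shayevitz constructed lossy source codes whose random subsets attain the distortion-rate function at every smaller rate. We ask how well the random subsets of a *given* code must perform, for finite-alphabet memoryless sources. For any code with distortion $D$ above the minimal distortion, and any $0\le L<R(D)$, we give a single-letter bound on the distortion of almost every subset that keeps a fraction $2^{-nL}$ of the codewords. The bound is tight whenever the code rate is at least the logarithm of the reconstruction alphabet size. We then consider two rates at which the optimal test channels are unique and the distortion is not minimal. We show that every optimal code at the higher rate has optimal random subsets at the lower rate if and only if the two reconstruction distributions coincide and the backward channels satisfy a less-noisy ordering. Both results allow the subset to be used on another source and distortion measure.

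## I. Introduction

Suppose that a decoder has been built around a lossy source code $\mathcal C$ of rate $R$ and can no longer be changed. Later, only $2^{nR'}$ of its inputs turn out to be reachable. This happens, for example, when the index passes through a deterministic channel known to the encoder alone. The encoder does its best with the remaining codewords. How much distortion does it incur?

Ordentlich and Shayevitz [1] showed that nothing need be lost if $\mathcal C$ is designed for this purpose. They constructed *subset-universal* codes, for which almost every subset of every rate $R'<R$ approaches the distortion-rate function at $R'$. They also pointed out one way in which a good code can lack this property: almost all of its codewords may have the wrong composition for rate $R'$.

One might guess that composition is the only issue. It is not. The codewords of an optimal code can be grouped in clusters that do no harm at rate $R$ but spoil every subset of rate $R'$. Under a uniqueness assumption, we show that these are the only two obstructions, and we determine exactly when each can occur.

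For a code that is not optimal, it is less clear that anything can be said. Its distortion concerns only the codeword nearest to the source sequence, and a small random subset almost never contains that codeword. What matters is the *number* of codewords within some larger distortion. We prove that the distortion of a code forces this number to be exponentially large, and we find the best possible exponent. For a uniform source under Hamming distortion the answer is simple: deleting $L$ bits of rate from any code costs at most $L$ bits along the distortion-rate curve.

## II. Main Results

All alphabets are finite, and logarithms are to base 2. The reconstruction alphabet is $\mathcal Y$. We are given a *design* source $S\sim P$ with distortion measure $d(s,y)\ge0$, and a *test* source $S'\sim P'$ with distortion measure $d'(s',y)\ge 0$. Both are memoryless, and $P,P'$ have full support. The case of main interest is $(P',d')=(P,d)$. The distortion between two sequences is the sum of their per-letter distortions.

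The distortion-rate function of the design source is
$$D_P(R)=\min_{P_{Y|S}:\,I(S;Y)\le R}\mathbb E\,d(S,Y).\tag{1}$$
We write $R_P(D)$ for the rate-distortion function and $D_{\min}=\mathbb E\min_y d(S,y)$. The quantities $D_{P'}(R)$ and $D'_{\min}$ are defined likewise from $(P',d')$.

A codebook is a list $\mathcal C=(\mathbf y(1),\dots,\mathbf y(M_n))$ of words in $\mathcal Y^n$. Repetitions are allowed, as in the ensemble of [1]. Its design and test distortions are
$$\bar d(\mathcal C)=\tfrac1n\mathbb E\min_m d(S^n,\mathbf y(m)),\qquad \bar d'(\mathcal C)=\tfrac1n\mathbb E\min_m d'(S'^n,\mathbf y(m)).$$
A sequence of codebooks has *rate* $R$ if $\frac1n\log M_n\to R<\infty$. It is *optimal* if also $\bar d(\mathcal C)\to D_P(R)$. An *$R'$-subset* is a sub-list with $\lceil 2^{-n(R-R')}M_n\rceil$ indices. We say that *almost every $R'$-subset achieves $D'$* if, for every $\varepsilon>0$, the fraction of $R'$-subsets with $\bar d'>D'+\varepsilon$ vanishes with $n$.

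The result of [1], like the later universality results [2]–[4], concerns specially constructed codebooks. Among results on arbitrary codebooks, Kontoyiannis [5] found the least size, or more generally the least product mass, that is compatible with a given distortion. This is a count over the whole codebook, whereas we count the codewords near the source sequence. Gray and Davisson [6] bounded the effect of a change of source by a transport distance. Niesen, Shah and Wornell [7] found the best guarantee for a second distortion measure when the encoder is kept as designed. In our problem the encoder adapts, and its original choice is usually unavailable. We know of no earlier sharp guarantee for random subsets of an arbitrary code.

For $D>D_{\min}$ and $L<R_P(D)$, define
$$\Delta(D,L)=\sup_{P_{USY}}\ \min_{P_{US'Y}}\ \mathbb E\,d'(S',Y).\tag{2}$$
The supremum is over pmfs in which $U$ is binary, $S\sim P$ is independent of $U$, and $\mathbb E\,d(S,Y)\le D$. The minimum is over pmfs with the same $(U,Y)$ marginal, in which $S'\sim P'$ is independent of $U$ and
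$$I(S';Y|U)\le I(S;Y|U)-L .$$
The minimum is over a nonempty set, since $I(S;Y|U)\ge R_P(D)>L$. It is a convex program, so $\Delta(D,\cdot)$ is a supremum of uniformly bounded convex functions. Hence it is continuous on $(-\infty,R_P(D))$.

**Theorem 1.** Let $D>D_{\min}$ and $0\le L<R_P(D)$.

(a) For every sequence of codebooks of rate $R$ with $\limsup\bar d\le D$, almost every $(R-L)$-subset achieves $\Delta(D,L)$.

(b) For every $\varepsilon>0$ there is $r\in[R_P(D),\log|\mathcal Y|]$ with the following property. For each $R\ge r$, there is a sequence of rate $R$ with $\limsup\bar d\le D$ such that all but a vanishing fraction of its $(R-L)$-subsets have $\bar d'\ge\Delta(D,L)-\varepsilon$.

**Remark 1.** The inner minimum in (2) is a conditional form of information-constrained optimal transport [8]. Such quantities describe random constant-composition codes; see, e.g., [9, Lemma 2]. The content of Theorem 1 is that no code with distortion $D$, whatever its structure, is worse than the worst such random code on two segments. At $L=0$, the theorem gives the exact worst-case distortion of a whole codebook on a second source and distortion measure, given only its design distortion.

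**Corollary 1.** Let $P'=P$ be uniform on $\mathcal Y$, let $q=|\mathcal Y|$, and let $d'=d$ be the Hamming distortion. For $0<D<1-1/q$ and $0\le L<R_P(D)$,
$$\Delta(D,L)=D_P\big(R_P(D)-L\big).$$

Thus, for this source, every optimal sequence of rate $0<R<\log q$ is subset-universal. This includes the polar codes of [10] for the binary symmetric source, under minimum-distortion encoding.

Our second result decides when optimality implies subset-universality in general. Recall that if $R>0$ and $D_P(R)>D_{\min}$, then every minimizer in (1) has $I(S;Y)=R$, and its backward channel $P_{S|Y}$ is strictly positive on the support of $Y$ [11, Ch. 2].

**Theorem 2.** Let $0<R'\le R$, with $D_P(R)>D_{\min}$ and $D_{P'}(R')>D'_{\min}$. Assume that $D_P(R)$ and $D_{P'}(R')$ are attained by unique joint pmfs, $Q(y)W(s|y)$ and $Q'(y)V(s'|y)$ respectively. The following are equivalent.

(i) For every optimal sequence of rate $R$, almost every $R'$-subset achieves $D_{P'}(R')$.

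(ii) $Q'=Q$, and for every finite-valued $U$,
$$I(U;S')\le I(U;S)\tag{3}$$
whenever $U-Y-(S,S')$ is a Markov chain with $Y\sim Q$, $P_{S|Y}=W$ and $P_{S'|Y}=V$.

If (ii) fails, there are an optimal sequence and $\kappa>0$ such that, for large $n$, *every* $R'$-subset has $\bar d'\ge D_{P'}(R')+\kappa$. The implication (ii)$\Rightarrow$(i) holds even if $Q'V$ is not the only minimizer for the test source.

Condition (3) is the less-noisy ordering of Körner and Marton [12], imposed at the single input distribution $Q$. The next example shows that it does not follow from $Q'=Q$. It also shows that subset-universality can be automatic for a source that is not successively refinable [13].

**Example 1.** Let $P'=P$ be uniform on $\mathbb Z_4=\mathcal Y$. Let $d'=d$ take the values $0,1,4,1$ when $s-y=0,1,2,3$. The uniform reconstruction distribution is optimal at all rates. Nevertheless:

(a) There is an optimal sequence of rate $R\approx0.35$ whose subsets of rate $R'\approx 0.10$ all have distortion bounded away from $D_P(R')$.

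(b) For every $R<2$ sufficiently close to 2, every optimal sequence of rate $R$ is subset-universal. Yet the source is not successively refinable from rates slightly below $R$ to rate $R$.

**Remark 2.** We do not determine the exact worst case when the code rate is prescribed and is smaller than the $r$ of Theorem 1(b). The bound of Theorem 1(a) still holds there. At the endpoint $R=R_P(D)$, Theorem 2 decides whether any loss can occur.

The theorems are proved in Sections IV and V. The next section prepares the tools. Corollary 1 and Example 1 are verified in the appendix.

## III. Properties of Weighted and Clustered Codebooks

After scaling, we assume that $d$ and $d'$ take values in $[0,1]$. We use three standard facts, all of which can be found in [14].

- *McDiarmid's inequality.* If a function $f$ of $n$ independent variables changes by at most $c$ when one variable is changed, then $\Pr(f-\mathbb Ef\ge t)\le e^{-2t^2/(nc^2)}$. Also, $\operatorname{Var}f\le nc^2$.
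- *The blowing-up lemma.* If a set has probability $2^{-o(n)}$ under a product measure, then for every $\theta>0$ its Hamming neighborhood of radius $\theta n$ has probability tending to one.
- *Marton's inequality.* A pmf $\nu$ and a product pmf $\pi$ on sequences of length $n$ have a coupling with expected Hamming distance at most $\sqrt{nD(\nu\|\pi)}$.

Call a sequence of codebooks *$(P_{UY},R_1)$-clustered* if each index $m$ can be assigned a center $\mathbf u(m)\in\mathcal U^n$ so that two conditions hold. There are at most $2^{nR_1+o(n)}$ distinct centers, and the joint type of $(\mathbf u(m),\mathbf y(m))$ tends to $P_{UY}$ uniformly in $m$. Subsets inherit this property.

The proofs of the next three propositions are deferred to the appendix.

**Proposition 1.** Consider a sequence of rate $R$, and let $\kappa>0$. Suppose that, with probability tending to one, at least $2^{n(R-R'+\kappa)}$ indices satisfy $d'(S'^n,\mathbf y(m))\le nD'$. Then almost every $R'$-subset achieves $D'$.

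**Proposition 2.**

(a) For any $P_{USY}$ with $S\sim P$, there is a $(P_{UY},I(S;U))$-clustered sequence of rate $I(S;U,Y)$ with $\limsup\bar d\le\mathbb E\,d(S,Y)$.

(b) Consider a $(P_{UY},R_1)$-clustered sequence with at most $2^{nR'+o(n)}$ codewords. Every limit point of $\bar d'$ equals $\mathbb E\,d'(S',Y)$ for some $P_{US'Y}$ with marginals $P_{UY}$ and $P'$ such that $I(S';U)\le R_1$ and $I(S';U,Y)\le R'$.

**Proposition 3.** Let $D>D_{\min}$, $L<R_P(D)$ and $\Delta=\Delta(D,L)$. For every $\alpha\ge0$ there is $\beta$ with
$$0\le\beta\le B(\alpha)\triangleq\frac{2\log|\mathcal Y|+\alpha}{D-D_{\min}}$$
such that every nonzero weight function $w:\mathcal Y\to[0,\infty)$ satisfies
$$\mathbb E\log\sum_y w(y)2^{-\alpha(d'(S',y)-\Delta)}\ \ge\ \mathbb E\log\sum_y w(y)2^{-\beta(d(S,y)-D)}+L .$$

Because the weights in Proposition 3 are arbitrary, it extends to every block length.

**Lemma 1.** With $\alpha,\beta$ as in Proposition 3, every $b\ge1$ and every nonzero $w:\mathcal Y^b\to[0,\infty)$ satisfy
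$$\mathbb E\log\sum_{\mathbf y}w(\mathbf y)2^{-\alpha(d'(S'^b,\mathbf y)-b\Delta)}\ \ge\ \mathbb E\log\sum_{\mathbf y}w(\mathbf y)2^{-\beta(d(S^b,\mathbf y)-bD)}+bL .$$

**Proof.** Take $S^b$ and $S'^b$ independent. Start from the right-hand sum. For $i=1,\dots,b$ in turn, replace the factor $2^{-\beta(d(S_i,y_i)-D)}$ by $2^{-\alpha(d'(S_i',y_i)-\Delta)}$. At step $i$, condition on all source symbols in the other positions and sum over $y_j$ for $j\ne i$. This leaves a nonzero weight function of $y_i$. By Proposition 3, the step increases the expected logarithm by at least $L$. ∎

## IV. Proof of Theorem 1

Lemma 1 bounds an exponentially weighted count of codewords, and such a count may be dominated by codewords at the wrong distortion. We therefore apply it one block at a time, adjusting $\alpha$ after each block so as to steer the total distortion to at most about $n\Delta$. The steering follows Blackwell's approachability argument [15], in the form of a projected gradient step [16].

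**Lemma 2.** Let $D>D_{\min}$, $0<L<R_P(D)$ and $\Delta=\Delta(D,L)$. Consider a sequence of rate $R$ with $\limsup \bar d\le D$. For every $\varepsilon>0$, with probability tending to one, at least $2^{n(L-\varepsilon)}$ indices satisfy $d'(S'^n,\mathbf y(m))\le n(\Delta+\varepsilon)$.

**Proof.** We may assume $\varepsilon<L$. Fix an integer $K$ such that $\eta=K^{-1/2}$ satisfies $\eta\le\min\{1,\varepsilon/2\}$ and $2\eta(R+1)\le\varepsilon^2/4$. Put
$$\Gamma=\max\{B(\sqrt K),\,2(R+1)/\varepsilon\}.$$
Discarding fewer than $K$ coordinates changes total distortions by at most $K$, so we may assume $n=Kb$. The $o(n)$ terms below may depend on $K$ and $\Gamma$.

*Partition:* Take $S^n$ and $S'^n$ independent, and split the coordinates into $K$ blocks of size $b$. Let $d_j(m)$ and $d_j'(m)$ be the distortions on block $j$ between $\mathbf y(m)$ and $S^n$, $S'^n$ respectively.

Let $m^*$ index the codeword nearest to $S^n$, and let $T=d(S^n,\mathbf y(m^*))$. Since $\operatorname{Var}T\le n$, we have $\mathbb E(T-nD)_+=o(n)$. If the partition is uniformly random, then given $S^n$ each $d_j(m^*)$ has mean $T/K$ and variance at most $b$. We can therefore fix a partition for which
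$$\mathbb E\sum_{j=1}^K(d_j(m^*)-bD)_+\le \mathbb E(T-nD)_++K\sqrt b=o(n).\tag{4}$$

*Potential:* We will choose deterministic integers $t_1,\dots,t_K\in\{0,\dots,b\}$ in turn. For $0\le j\le K$, set
$$\Psi_j=\mathbb E\log\sum_m 2^{-\Gamma\sum_{i\le j}(d_i'(m)-t_i)_+-\Gamma\sum_{i>j}(d_i(m)-bD)_+}.\tag{5}$$
Keeping only the term $m^*$ and using (4) gives $\Psi_0\ge-o(n)$. Define
$$g_j=t_j/b-\Delta,\qquad \alpha_1=0,\qquad\alpha_{j+1}=(\alpha_j+\eta g_j)_+ .$$
Since $|g_j|\le1$, we have $\alpha_j\le\sqrt K$.

*One step:* Suppose $t_1,\dots,t_{j-1}$ have been chosen. Let $\beta\le\Gamma$ correspond to $\alpha_j$ in Proposition 3. Let $w_m$ be the $m$th summand in $\Psi_{j-1}$ with the factor for block $j$ removed. These weights are independent of the source symbols in block $j$.

We have $\Gamma x_+\ge\beta x$ for all real $x$. Condition on the other blocks and apply Lemma 1, adding the weights of codewords that agree on block $j$. This gives
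$$\Psi_{j-1}\le\mathbb E\log\sum_m w_m2^{-\beta(d_j(m)-bD)}\le\mathbb E\log\sum_m w_m2^{-\alpha_j(d_j'(m)-b\Delta)}-bL .$$
For $x\in[0,b]$, the term $t=\lceil x\rceil$ alone shows that
$$2^{-\alpha_jx}\le\sum_{t=0}^b2^{-\alpha_j(t-1)}\,2^{-\Gamma(x-t)_+}.$$
Hence, with $Z_t=\log\sum_m w_m2^{-\Gamma(d_j'(m)-t)_+}$,
$$\Psi_{j-1}+bL\le\log(b+1)+\mathbb E\max_t\big[Z_t-\alpha_j(t-1-b\Delta)\big].$$
Each $Z_t$ is a function of $n$ independent symbols, and changes by at most $\Gamma$ when one of them is changed. McDiarmid's inequality and a union bound give $\mathbb E\max_t(Z_t-\mathbb EZ_t)=O(\sqrt{n\log n})$. Choose $t_j$ to maximize $\mathbb EZ_t-\alpha_jt$. Then $\Psi_j=\mathbb EZ_{t_j}$, and
$$\Psi_j\ge\Psi_{j-1}+b(L+\alpha_jg_j)-o(n).\tag{6}$$

*Steering:* The update rule implies
$$\alpha_{j+1}\ge\alpha_j+\eta g_j,\qquad \alpha_{j+1}^2\le\alpha_j^2+2\eta\alpha_jg_j+\eta^2 .$$
Put $a=\alpha_{K+1}/\sqrt K$. Summing over $j$ gives
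$$\frac1K\sum_jg_j\le a,\qquad\frac1K\sum_j\alpha_jg_j\ge\frac{a^2}{2\eta}-\frac\eta2 .$$
Summing (6), and using $\Psi_K\le\log M_n$, we obtain
$$R+o(1)\ \ge\ \frac{\Psi_K}{n}\ \ge\ L+\frac{a^2}{2\eta}-\frac\eta2-o(1).$$
For large $n$ it follows that $a^2\le2\eta(R+1)\le\varepsilon^2/4$. Consequently,
$$\sum_jt_j\le n(\Delta+\varepsilon/2),\qquad\Psi_K\ge n(L-\varepsilon/4)-o(n).$$

*Counting:* By McDiarmid's inequality, the sum in (5) for $j=K$ exceeds $2^{n(L-\varepsilon/2)}$ with probability tending to one. An index with $d'(S'^n,\mathbf y(m))>n(\Delta+\varepsilon)$ contributes at most $2^{-\Gamma n\varepsilon/2}\le2^{-n(R+1)}$. All such indices together contribute at most 1 for large $n$. Every other index contributes at most 1, so there are at least $2^{n(L-\varepsilon/2)}-1$ of them. ∎

We can now prove the two parts of the theorem.

*Part (a):* Apply Lemma 2 with $L_1\in(L,R_P(D))$ in place of $L$, and with $\varepsilon<L_1-L$. By Proposition 1, almost every $(R-L)$-subset achieves $\Delta(D,L_1)+\varepsilon$. Let $L_1\downarrow L$ and use the continuity of $\Delta(D,\cdot)$.

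*Part (b):* Write $\Delta=\Delta(D,L)$. Choose $P_{USY}$ for which the inner minimum in (2) is at least $\Delta-\varepsilon/2$, and set $r=I(S;Y|U)=I(S;U,Y)$. Proposition 2(a) gives a $(P_{UY},0)$-clustered sequence of rate $r$ with $\limsup\bar d\le D$.

Consider any nonempty subsets of it with at most $2^{n(r-L)+o(n)}$ indices. The pmf supplied by Proposition 2(b) has $S'$ independent of $U$ and $I(S';Y|U)\le r-L$. It is therefore feasible in (2), and
$$\liminf\bar d'\ge\Delta-\varepsilon/2\tag{7}$$
for every such sequence of subsets. This settles the case $R=r$.

For $R>r$, pad the codebook to size $\lceil2^{nR}\rceil$ with copies of the word $(y_0,\dots,y_0)$, where $y_0$ maximizes $\mathbb E\,d'(S',y_0)$. This maximum is at least $\Delta$, because taking $S'$ independent of $(U,Y)$ is feasible in (2).

By Markov's inequality, all but a vanishing fraction of the $(R-L)$-subsets contain at most $2^{n(r-L)+o(n)}$ original indices. These indices obey (7), after one is added if there are none. The normalized distortion to the nearest of them and the normalized distortion to the padding word each have variance at most $1/n$. The expectation of their minimum is thus at least $\Delta-\varepsilon/2-o(1)$. ∎

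## V. Proof of Theorem 2

### A. Necessity

Suppose (ii) fails. Take $U$ constant if $Q'\ne Q$, and otherwise take $U$ violating (3).

*Codebook generation:* Apply Proposition 2(a) to $U-Y-S$ with $(Y,S)\sim QW$. Since $I(S;U,Y)=R$, the resulting sequence is optimal.

*Analysis:* Suppose that, along a subsequence, some $R'$-subsets have $\lim\bar d'\le D_{P'}(R')$. Proposition 2(b) gives a pmf with marginal $P_{UY}$ such that
$$I(S';U)\le I(S;U),\qquad I(S';U,Y)\le R',\qquad\mathbb E\,d'(S',Y)\le D_{P'}(R').$$
By uniqueness, $(Y,S')\sim Q'V$. Hence $Q'=Q$ and $I(S';Y)=R'$. The second inequality then forces the Markov chain $U-Y-S'$, and the first becomes (3). This contradicts the choice of $U$. So the best $R'$-subset stays bounded away from $D_{P'}(R')$, as claimed.

### B. Sufficiency

Assume (ii). We write $\mu W$ for the output distribution of $W$ under the input distribution $\mu$.

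*Comparing the channels:* Let $\mu$ be supported within the support of $Q$. For small $\zeta>0$, take $U$ binary with $\Pr(U=1)=\zeta$ and $P_{Y|U=1}=\mu$. Then $I(U;S)=\zeta D(\mu W\|P)+O(\zeta^2)$, and similarly for $S'$. Thus (3) implies
$$D(\mu V\|P')\le D(\mu W\|P).\tag{8}$$
For $y$ outside the support of $Q$, set $W(\cdot|y)=P$ and $V(\cdot|y)=P'$. Such a letter acts as a letter drawn from $Q$, so (8) now holds for every $\mu$ on $\mathcal Y$. Moreover, $W$ is strictly positive.

Fix $0<\theta<1$, put $\kappa=\theta R'/4$, and replace $V$ by $(1-\theta)V+\theta P'$. By convexity, (8) still holds. The new $V$ is strictly positive, and under the joint pmf $QV$ we have
$$S'\sim P',\qquad I(S';Y)\le R'-4\kappa,\qquad\mathbb E\,d'(S',Y)\le D_{P'}(R')+\theta.\tag{9}$$

As in [12], the comparison extends to blocks. For every pmf $\mu$ on $\mathcal Y^n$,
$$D(\mu V^n\|P'^n)\le D(\mu W^n\|P^n).\tag{10}$$
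To see this, replace $(W,P)$ by $(V,P')$ one coordinate at a time. By the chain rule, only the conditional divergence of the $i$th output given the other outputs changes at step $i$. Apply (8) to the conditional law of $Y_i$ given those outputs.

*Structure of an optimal code:* The facts in this step are close to results of Weissman and E. Ordentlich [17] and of Schieler and Cuff [18]. We prove the versions that we need.

Let $J$ index the codeword nearest to $S^n$, let $Y^n=\mathbf y(J)$, and let $\tau_n$ be the joint type of $(Y^n,S^n)$. Write $I(\tau)$ for the mutual information under a joint type $\tau$. A fixed word has joint type $\tau$ with $S^n$ with probability at most $2^{-nI(\tau)}$. A union bound over types gives the following.

$(\ast)$ For any $2^{n\rho+o(n)}$ words and any $\varepsilon>0$, the probability that one of them has a joint type $\tau$ with $S^n$ satisfying $I(\tau)>\rho+\varepsilon$ tends to zero.

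Hence $I(\tau_n)\le R+\varepsilon$ with probability tending to one. The type of $S^n$ tends to $P$, and by McDiarmid's inequality the normalized distortion tends to $D_P(R)$, both in probability. Compactness and uniqueness of the minimizer now give $\tau_n\to QW$ in probability.

Let $\mathcal G=\{m:\Pr(J=m)\le2^{-n(R-\kappa)}\}$. At most $2^{n(R-\kappa)}$ indices lie outside $\mathcal G$, and $I(\tau_n)\to R$ in probability. So $(\ast)$ gives $\Pr(J\in\mathcal G)\to1$.

Let $\mu$ be the law of $Y^n$. We have $H(S^n|Y^n)\ge nH(P)-\log M_n$. Since $W$ is positive and $\tau_n\to QW$, we also have $-\mathbb E\log W^n(S^n|Y^n)=n(H(P)-R)+o(n)$. Therefore
$$D(P_{S^n|Y^n}\|W^n|\mu)=o(n).$$
Apply Marton's inequality conditionally on $Y^n$, and then Jensen's inequality. This couples $S^n$ with some $\tilde S^n\sim\mu W^n$ at expected Hamming distance $o(n)$. Fano's inequality gives $H(\tilde S^n)\ge nH(P)-o(n)$. The same coupling gives $-\mathbb E\log P^n(\tilde S^n)\le nH(P)+o(n)$. Thus $D(\mu W^n\|P^n)=o(n)$, and by (10),
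$$D(\mu V^n\|P'^n)=o(n).\tag{11}$$

*Counting:* Let $X^n$ be the output of $V^n$ with input $Y^n$. The joint type of $(Y^n,X^n)$ tends to $QV$ in probability. By (9), the event $\mathcal E$ that
$$J\in\mathcal G,\qquad d'(X^n,Y^n)\le n(D_{P'}(R')+2\theta),\qquad V^n(X^n|Y^n)\le2^{n(R'-3\kappa)}P'^n(X^n)$$
has probability tending to one.

Let $N(\mathbf x)$ be the number of indices with $d'(\mathbf x,\mathbf y(m))\le n(D_{P'}(R')+2\theta)$, and let $\mathcal A=\{\mathbf x:N(\mathbf x)\ge2^{n(R-R'+\kappa)}\}$. Then
$$\Pr(\mathcal E,\ X^n\notin\mathcal A)\le\sum_{\mathbf x\notin\mathcal A}N(\mathbf x)\,2^{-n(R-\kappa)}\,2^{n(R'-3\kappa)}P'^n(\mathbf x)\le2^{-n\kappa}.$$
So $\mu V^n(\mathcal A)\to1$. By (11) and data processing,
$$\mu V^n(\mathcal A)\log\frac1{P'^n(\mathcal A)}\le D(\mu V^n\|P'^n)+1=o(n),$$
and hence $P'^n(\mathcal A)\ge2^{-o(n)}$.

By the blowing-up lemma, $S'^n$ lies within Hamming distance $\theta n$ of $\mathcal A$ with probability tending to one. In that case at least $2^{n(R-R'+\kappa)}$ indices have test distortion at most $n(D_{P'}(R')+3\theta)$. Apply Proposition 1 and let $\theta\downarrow0$. Uniqueness for the test source was not used. ∎

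## Appendix

**Proof of Proposition 1.** A uniformly random $k$-subset of $M_n$ indices misses $N$ given indices with probability at most $e^{-Nk/M_n}$. Here this is at most $\exp(-2^{n\kappa})$. So the probability that the subset has no codeword within $nD'$ of $S'^n$ vanishes on average over subsets. Markov's inequality and the boundedness of $d'$ finish the proof. ∎

**Proof of Proposition 2.** (a) This is the usual superposition construction [19]. Draw $2^{n(I(S;U)+\varepsilon)}$ centers i.i.d. from $P_U$. For each center, draw $2^{n(I(S;Y|U)+\varepsilon)}$ codewords through $P_{Y|U}$. By two applications of the covering lemma [19, Lemma 3.3], with probability tending to one some center and one of its codewords are jointly typical with $S^n$.

Fix a realization for which this probability tends to one. Replace every pair of center and codeword that is not itself jointly typical by one fixed typical pair. This affects no pair that is jointly typical with a source sequence. Finally, let $\varepsilon$ and the typicality parameters tend to zero slowly with $n$.

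(b) Let $(U^n,Y^n)$ be the center and the codeword of the index nearest to $S'^n$. Let $T$ be an independent uniform coordinate. Since $S'^n$ is i.i.d., any sequence $Z^n$ jointly distributed with it satisfies
$$H(Z^n)\ge I(S'^n;Z^n)\ge\sum_iI(S_i';Z_i)\ge nI(S_T';Z_T).$$
Apply this with $Z_i=U_i$ and with $Z_i=(U_i,Y_i)$. The law of $(U_T,Y_T)$ tends to $P_{UY}$, and $\bar d'=\mathbb E\,d'(S_T',Y_T)$. Now pass to a subsequence along which the law of $(U_T,S'_T,Y_T)$ converges. ∎

**Proof of Proposition 3.** For a joint pmf $\gamma$ of $(S,Y)$ with $S\sim P$, put
$$h(\gamma)=I_\gamma(S;Y)-\min_{\gamma'}\big[I_{\gamma'}(S';Y)+\alpha\,\mathbb E_{\gamma'}d'\big].$$
Here $\gamma'$ ranges over the couplings of $P'$ with the $Y$-marginal of $\gamma$. The values of $h$ lie in $[-\log|\mathcal Y|-\alpha,\ \log|\mathcal Y|]$.

For $x\ge D_{\min}$, let $g(x)$ be the infimum of $\sum_up_uh(\gamma_u)$ over finite families $\{\gamma_u\}$ and probability vectors $p$ with $\sum_up_u\mathbb E_{\gamma_u}d\le x$. The function $g$ is convex and nonincreasing.

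For a fixed family, optimizing $p$ is a linear program with one constraint besides normalization and nonnegativity. Two components therefore suffice. At $x=D$, two such components define a pmf $P_{USY}$ that is admissible in (2). The corresponding minimizer $P_{US'Y}$ gives
$$\sum_up_uh(\gamma_u)\ge I(S;Y|U)-I(S';Y|U)-\alpha\,\mathbb E\,d'(S',Y)\ge L-\alpha\Delta .$$
Hence $g(D)\ge L-\alpha\Delta$.

Let $-\beta$ be a subgradient of $g$ at $D$. Then $0\le\beta(D-D_{\min})\le g(D_{\min})-g(D)$, so $0\le\beta\le B(\alpha)$. For every $\gamma$,
$$h(\gamma)\ge g(\mathbb E_\gamma d)\ge L-\alpha\Delta-\beta(\mathbb E_\gamma d-D).\tag{12}$$

Given $w$, take $\gamma(y|s)\propto w(y)2^{-\beta d(s,y)}$, and let $\gamma'$ attain the minimum in $h(\gamma)$. The Gibbs variational principle gives
$$\mathbb E\log\sum_yw(y)2^{-\beta d(S,y)}=\mathbb E\log w(Y)+H(Y)-I_\gamma(S;Y)-\beta\,\mathbb E_\gamma d,$$
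$$\mathbb E\log\sum_yw(y)2^{-\alpha d'(S',y)}\ge\mathbb E\log w(Y)+H(Y)-I_{\gamma'}(S';Y)-\alpha\,\mathbb E_{\gamma'}d'.$$
The law of $Y$ is the same in both lines. The second left-hand side thus exceeds the first by at least $h(\gamma)+\beta\,\mathbb E_\gamma d$. By (12), this is at least $L-\alpha\Delta+\beta D$. ∎

**Proof of Corollary 1.** Taking $U$ constant and the optimal test channel in (2) gives $\Delta(D,L)\ge D_P(R_P(D)-L)$.

For the reverse inequality, fix an admissible $P_{USY}$, with distortion $D_0\le D$. Let $S'$ equal $S$ with probability $\rho$, and be a fresh uniform letter otherwise. Then $S'$ is uniform and independent of $U$. As $\rho$ varies, $D_1=\Pr(S'\ne Y)$ covers $[D_0,1-1/q]$. Choose $\rho$ so that $R_P(D_1)=R_P(D_0)-L$.

Fix a letter $0$, and let $\Pi$ be a uniformly random permutation of $\mathcal Y$ subject to $\Pi(Y)=0$. Put $Z=\Pi(S)$, $Z'=\Pi(S')$ and $T=(U,Y,\Pi)$. Then $T-Z-Z'$ is a Markov chain. Moreover, $H(Z)=\log q-R_P(D_0)$ and $H(Z')=\log q-R_P(D_1)$. By data processing,
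$$I(S;Y|U)-I(S';Y|U)=H(Z'|T)-H(Z|T)\ge H(Z')-H(Z)=L .$$
So $S'$ is feasible in (2), and $D_1\le D_P(R_P(D)-L)$. ∎

**Verification of Example 1.** For $0<x<1$, let $W_x$ add noise with pmf proportional to $(1,x,x^4,x)$. By the equality condition in the Shannon lower bound, the minimizers in (1) are the pmfs $QW_x$ whose output is uniform. The rate decreases from 2 to 0 as $x$ increases. The nontrivial Fourier coefficients of the noise are
$$\lambda_1=\lambda_3=\frac{1-x^4}{1+2x+x^4},\qquad\lambda_2=\frac{1-2x+x^4}{1+2x+x^4}.$$
The uniform $Q$ is always a minimizer, and it is the only one when $\lambda_2\ne0$.

(a) Take $W=W_{1/2}$ and $V=W_{3/4}$, which have the stated rates. Their coefficients $\lambda_2$ are $1/33$ and $-47/721$. Let $U$ be the parity of $Y$. Its mutual information with the channel output is $1-H_b\big(\frac{1-\lambda_2}2\big)$, where $H_b$ is the binary entropy function. This increases with $|\lambda_2|$. Since $47/721>1/33$, condition (3) fails.

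(b) Let $p=\mu W_x$. Comparing Fourier coefficients gives, for small $x$,
$$\frac{dp(s)}{dx}=r_1\big[p(s+1)+p(s-1)-2p(s)\big]+r_2\big[p(s+2)-p(s)\big],$$
where $-4r_1=\frac{d}{dx}\ln\lambda_2$ and $-2r_1-2r_2=\frac d{dx}\ln\lambda_1$. Thus $r_1=1+O(x^2)$ and $r_2=-2x+O(x^2)$.

Put $F(a,b)=(a-b)\ln(a/b)$. Let $F_{\rm adj}$ and $F_{\rm opp}$ be the sums of $F(p(s),p(t))$ over the four adjacent pairs and the two opposite pairs of $\mathbb Z_4$. In nats,
$$\frac d{dx}D(p\|P)=-r_1F_{\rm adj}-r_2F_{\rm opp}.$$
With $v=|\ln(a/b)|$, we have $F(a,b)/(\sqrt a-\sqrt b)^2=v\coth(v/4)\in[4,4+v]$. All ratios $p(s)/p(t)$ are at most $x^{-4}$. For any four real numbers placed on a cycle, the squared opposite differences sum to at most the squared adjacent differences. Applying this to $\sqrt p$ gives
$$F_{\rm opp}\le(1+\ln(1/x))F_{\rm adj}.$$
Hence $D(\mu W_x\|P)$ is nonincreasing on some interval $(0,x_0]$ that does not depend on $\mu$.

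For $x'\ge x_0$, all entries of $W_{x'}$ are at least $x_0^4/4$. Since $W_x$ tends to the identity as $x\to0$, the matrix $W_x^{-1}W_{x'}$ is stochastic for small $x$, uniformly in $x'\in[x_0,1)$. So for small $x$, inequality (8) holds with $W=W_x$ and $V=W_{x'}$ for every $x'>x$. Averaging (8) over the conditional laws of $Y$ given $U$ yields (3). Theorem 2 then gives subset-universality.

Finally, successive refinability requires a Markov chain $S-Y-Y'$ in which $Y$ and $Y'$ are optimal at the higher and lower rates [13]. This would make $W_{x'}W_x^{-1}$ stochastic. Its entry at shift 2 is $r_2(x'-x)+o(x'-x)$, which is negative for small $x$ and $x'$ slightly above $x$. ∎

## References

[1] O. Ordentlich and O. Shayevitz, "Subset-universal lossy compression," in *Proc. IEEE Information Theory Workshop*, 2015; arXiv:1411.0443.

[2] A. Mahmood and A. B. Wagner, "Minimax rate-distortion," arXiv:2202.04481.

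[3] N. Merhav, "A universal random coding ensemble for sample-wise lossy compression," arXiv:2212.12208.

[4] A. Harbuzova, O. Ordentlich, and Y. Polyanskiy, "Price of metric universality in vector quantization is at most 0.11 bit," arXiv:2602.05790.

[5] I. Kontoyiannis, "Efficient sphere-covering and converse measure concentration via generalized source coding theorems," arXiv:math/9910062.

[6] R. M. Gray and L. D. Davisson, "Quantizer mismatch," *IEEE Trans. Commun.*, vol. 23, 1975.

[7] U. Niesen, D. Shah, and G. Wornell, "Source coding with mismatched distortion measures," arXiv:0804.0635.

[8] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] J. Liu, "Two-sided bounds for entropic optimal transport via a rate-distortion integral," arXiv:2604.14061.

[10] S. B. Korada and R. L. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

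[11] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[12] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[13] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[14] M. Raginsky and I. Sason, *Concentration of Measure Inequalities in Information Theory, Communications and Coding*, arXiv:1212.4663.

[15] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770.

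[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
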